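\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Entropic CLT for Order Statistics:\\ Necessary and Sufficient Conditions and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cardone, Dytso and Rush proved that, under three sufficient conditions, the relative entropy between a central order statistic and its Gaussian approximation is $O(1/\sqrt n)$. This paper gives necessary and sufficient conditions for this relative entropy to vanish, and determines its order for every parent density that satisfies them. Under assumptions weaker than theirs, the true rate is $1/n$, with an explicit constant, and no parent gives a faster rate for the rank $\lfloor np\rfloor$. A non-asymptotic version covers any number of order statistics. For log-concave parents, it shows that $L$ equally spaced sample quantiles are asymptotically jointly Gaussian in relative entropy if and only if $L=o(\sqrt n)$.
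\end{abstract}

\section{Introduction}
Let $X,X_1,\ldots,X_n$ be i.i.d.\ with cumulative distribution function (cdf) $F$ and probability density function (pdf) $f$, and let $X_{(1)}\le\cdots\le X_{(n)}$ be the sorted values of $X_1,\ldots,X_n$. Fix $p\in(0,1)$ and put $\xi=F^{-1}(p)$. If $F'(\xi)$ exists and is positive, the sample quantile $X_{(\lfloor np\rfloor)}$ has Gaussian fluctuations of size $1/\sqrt n$ around $\xi$.

We ask for which parents this central limit theorem (CLT) holds in relative entropy, and at what speed. We answer both questions with no regularity assumption on $f$.

\subsection{Prior Work}
The limit laws of central order statistics were classified by Smirnov~\cite{smirnov}. For smooth parents, Reiss~\cite{reiss76} obtained Edgeworth expansions in total variation. Joint normality in total variation of a growing number of quantiles was studied by Weiss~\cite{weiss} and by Ikeda and Matsunawa~\cite{ikeda}. The monograph~\cite{reissbook} develops both topics. Total variation, however, gives no upper bound on relative entropy.

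For sums of i.i.d.\ variables, Barron~\cite{barron} showed that the relative entropy to the Gaussian vanishes as soon as it is finite for one sample size. Bobkov, Chistyakov and G\"otze~\cite{bcg} found its asymptotic expansion. Entropic convergence of sample maxima was studied by Johnson~\cite{johnson}.

The closest work is that of Cardone, Dytso and Rush~\cite{cdr} (see also the journal version~\cite{cdrj}; our numbering refers to~\cite{cdr}). Their Theorem~1 gives the bound $O(1/\sqrt n)$ under three assumptions: 1) $f\in L^m$ for some $m\in[2,\infty]$; 2) $f(\xi)>0$ and $f'\circ F^{-1}$ is continuous at $p$; and 3) $X$ has a finite absolute moment of some positive order. They suspect that the third assumption, or a variant, is necessary, and they propose relaxing the first as a research direction. We know of no better general bound and of no earlier characterization of convergence.

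\subsection{Contributions and Outline}
Section~\ref{sec:main} contains the results. Theorem~\ref{thm:main} characterizes convergence and bounds the relative entropy from both sides. In particular, it proves that the moment assumption of~\cite{cdr} is necessary and finds the exact replacements for the other two. Theorem~\ref{thm:const} gives the coefficient of $1/n$ when $f$ is differentiable at the single point $\xi$. Theorem~\ref{thm:joint} treats arbitrary sets of ranks. Section~\ref{sec:anc} states the tools, chief among them an identity that writes the relative entropy as two non-negative terms plus a small parent-free constant. Section~\ref{sec:disc} examines the conditions through examples. The remaining proofs are in the appendices.

\subsection{Notation}
Logarithms are natural, $\log^+=\max(\log,0)$, $\psi$ is the digamma function, $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and $D(\cdot\|\cdot)$ is the relative entropy. Gaussians are non-degenerate. We write
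\[
q=1-p,\qquad N=n+1,\qquad w(u)=u(1-u),
\]
and, for a rank $k$, we put $m=k/N$ and $\nu=\min(k,N-k)$. The variable $U_{(k)}=F(X_{(k)})$ has the $\mathsf{Beta}(k,N-k)$ pdf, denoted by $\beta$. Its mean is $m$ and its variance is $v=w(m)/(N+1)$. The pdf of $X_{(k)}$ is $f\,\beta(F)$, and $X_{(k)}=F^{-1}(U_{(k)})$ almost surely.

For $t\ge0$ and $y>0$ let
\[
d(t,y)=t\log(t/y)-t+y,
\]
with $0\log 0=0$ and $d(0,0)=0$. This function is non-negative, convex and homogeneous of degree one. For $y,z>0$ and any bounded interval $I$,
\begin{align}
(\sqrt t-\sqrt y)^2&\le d(t,y),\label{eq:hell}\\
d(t,y)&\le 2d(t,z)+(z-y)^2/y,\label{eq:tri}\\
d\Big(\int_I f\dd x,\;y|I|\Big)&\le\int_I d(f,y)\dd x.\label{eq:jensen}
\end{align}
Indeed, \eqref{eq:hell} follows from $\log\sqrt{y/t}\le\sqrt{y/t}-1$, the right side of \eqref{eq:tri} exceeds the left by $d(t,z^2/y)$, and \eqref{eq:jensen} is Jensen's inequality.

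Positive constants $c,C$ may change from line to line and never depend on $n$. We write $a_n=\Theta(b_n)$ if $cb_n\le a_n\le Cb_n$ for all large $n$.

\section{Main Results}\label{sec:main}
Fix $p\in(0,1)$ and $\lambda>0$, and take integer ranks $k_n=np+\delta_n$ with $\delta_n$ bounded. Define
\[
G_{n,p}\sim\mathcal N\Big(\xi,\frac{pq}{n\lambda^2}\Big),\qquad D_n=D(X_{(k_n)}\|G_{n,p}).
\]
The setting of~\cite{cdr} is $k_n=\lfloor np\rfloor$ and $\lambda=f(\xi)$. We leave $\lambda$ free because a general pdf is defined only almost everywhere; convergence will force $\lambda=F'(\xi)$. Let $\beta_n$ be the pdf of $U_{(k_n)}$. We measure the distance between $f$ and $\lambda$ near $\xi$ by
\[
\Delta(h)=\frac1{2h}\int_{\xi-h}^{\xi+h}d(f(x),\lambda)\dd x,\qquad
J_n=\int_{\mathbb R}d(f(x),\lambda)\,\beta_n(F(x))\dd x .
\]
Lemma~\ref{lem:J} below shows that $J_n$ acts as a smoothed version of $\Delta$ at scale $1/\sqrt n$.

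\begin{thm}\label{thm:main}
Let $f$ be any pdf. Then $D_n\to0$ if and only if
\begin{enumerate}
\item $\int w(F)^j f\log^+\! f\dd x<\infty$ for some $j\ge0$;
\item $\Delta(h)\to0$ as $h\downarrow0$; and
\item $\E[|X|^r]<\infty$ for some $r>0$.
\end{enumerate}
When these conditions hold,
\begin{equation}\label{eq:order}
D_n+\frac1n=\Theta\Big(J_n+\frac1n\Big)
\end{equation}
and
\begin{equation}\label{eq:lower}
nD_n\ge\frac1{\pi pq}\Big(\delta_n-\frac{1+p}3\Big)^2+o(1).
\end{equation}
In particular, if $k_n=\lfloor np\rfloor$, then $D_n=\Theta(J_n+1/n)$.
\end{thm}

\begin{IEEEproof}
Suppose first that 1) and 3) hold. By Lemma~\ref{lem:finite}, $D_n<\infty$ for large $n$. Lemma~\ref{lem:identity} with $s^2=pq/n$ then gives
\begin{equation}\label{eq:dec}
D_n=A_n+B_n+K_n,
\end{equation}
where
\begin{align}
A_n&=\int d(f,\rho_n)\,\beta_n(F)\dd x,\qquad \rho_n=\lambda\,\frac nN\,\frac{w(F)}{pq},\notag\\
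B_n&=\frac n{2pq}\,\E\Big[\big(\lambda(X_{(k_n)}-\xi)-(U_{(k_n)}-k_n/N)\big)^2\Big],\notag\\
K_n&=-\frac{(q-p)^2}{6npq}+O(n^{-2}).\label{eq:Kn}
\end{align}
In \eqref{eq:Kn} we used $m=p+O(1/n)$ and $v/s^2=1+O(1/n)$. Both $A_n$ and $B_n$ are non-negative, so they cannot cancel.

\emph{Necessity.} Let $D_n\to0$. Some $D_n$ is finite, so Lemma~\ref{lem:finite}(a) gives 1) and 3). Now \eqref{eq:dec} gives $A_n\to0$, Lemma~\ref{lem:AB}(a) gives $J_n\to0$, and Lemma~\ref{lem:J}(a) gives 2).

\emph{Sufficiency and order.} Under 1)--3), \eqref{eq:dec} and Lemma~\ref{lem:AB}(b) yield
\[
\tfrac12J_n-C/n\le D_n\le C(J_n+1/n).
\]
This proves \eqref{eq:order}. By Lemma~\ref{lem:J}(b), $J_n\to0$, and hence $D_n\to0$.

\emph{Lower bound.} The half-line $(\xi,\infty)$ has probability $1/2$ under $G_{n,p}$. Pinsker's inequality therefore gives
\[
D_n\ge2\big(\Prob(U_{(k_n)}>p)-\tfrac12\big)^2,
\]
and \eqref{eq:lower} follows from Lemma~\ref{lem:beta}(c). If $k_n=\lfloor np\rfloor$, then $\delta_n\le0$. Thus $D_n\ge c/n$ for large $n$, and the term $1/n$ on the left of \eqref{eq:order} can be dropped.
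\end{IEEEproof}

The next corollary identifies the parents that achieve each polynomial rate up to $1/n$. Its second part is a counterpart of Barron's theorem.

\begin{cor}\label{cor:rates}
(a) For $0<\alpha\le1$, we have $D_n=O(n^{-\alpha})$ if and only if 1) and 3) hold and $\Delta(h)=O(h^{2\alpha})$ as $h\downarrow0$.

(b) Suppose that $D(X_{(k)}\|G)<\infty$ for one sample size, one rank and one Gaussian $G$. Then, for almost every $p\in(0,1)$, the number $\lambda=f(F^{-1}(p))$ is positive and $D_n\to0$.
\end{cor}

\begin{IEEEproof}
(a) Either side implies 1)--3), so by \eqref{eq:order} we may replace $D_n$ with $J_n$. Lemma~\ref{lem:J}(b) gives the ``if'' part. Lemma~\ref{lem:J}(a) gives the ``only if'' part.

(b) Conditions 1) and 3) hold by Lemma~\ref{lem:finite}(a). Hence $f\log f$ is locally integrable on $\{0<F<1\}$. With probability one, $X$ is therefore a Lebesgue point of both $f$ and $f\log f$, and $f(X)>0$. Since $F^{-1}$ maps the uniform law to the law of $X$, the point $\xi=F^{-1}(p)$ has these properties for almost every $p$. For such $p$, we get $\Delta(h)\to d(f(\xi),\lambda)=0$.
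\end{IEEEproof}

One derivative at one point is enough to determine the leading constant.

\begin{thm}\label{thm:const}
Assume 1) and 3). Let $f$ be differentiable at $\xi$ with $\lambda=f(\xi)>0$, and put $b=pq\,f'(\xi)/\lambda^2$. Then
\begin{equation}\label{eq:const}
D_n=\frac1{2npq}\left[\Big(\delta_n-p-\frac b2\Big)^2+\frac{(2(q-p)-3b)^2}6\right]+o\Big(\frac1n\Big).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:const}. Every parent covered by~\cite[Thm.~1]{cdr} satisfies these hypotheses, because $f\in L^m$ with $m>1$ implies 1) with $j=0$. For $k_n=\lfloor np\rfloor$, the bound $O(1/\sqrt n)$ thus becomes $\Theta(1/n)$ for all of them.

Finally, we allow any number of ranks in any position. Given $L\ge1$ and integers $0=k_0<k_1<\cdots<k_L<k_{L+1}=N$, put
\[
m_i=\frac{k_i}N,\qquad \nu_i=\min(k_i,N-k_i),\qquad a_i=k_i-k_{i-1},\qquad S=\sum_{i=1}^{L+1}\frac1{a_i}.
\]
Let $\mathbf X=(X_{(k_1)},\ldots,X_{(k_L)})$. Let $\mathbf G=(G_1,\ldots,G_L)$ be any Gaussian vector with the correlations of the uniform order statistics, namely
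\[
\mathrm{Corr}(G_i,G_l)=\sqrt{\frac{m_i(1-m_l)}{m_l(1-m_i)}},\qquad i\le l,
\]
and write $D^{(i)}=D(X_{(k_i)}\|G_i)$.

\begin{thm}\label{thm:joint}
The following statements hold with absolute constants $c,C$.

(a) For every pdf $f$,
\begin{equation}\label{eq:joint}
cS-C\sum_{i=1}^L\frac1{\nu_i}\le D(\mathbf X\|\mathbf G)\le C\Big(1+\max_{i}\nu_iD^{(i)}\Big)S.
\end{equation}

(b) Suppose that, on $\{0<F<1\}$, $f$ is positive and locally absolutely continuous, and that for some $\gamma\ge0$
\begin{equation}\label{eq:CR}
w(F)\,|f'|\le\gamma f^2\quad\text{almost everywhere}.
\end{equation}
Let $G_i$ have mean $\xi_i=F^{-1}(m_i)$ and variance $w(m_i)/(Nf(\xi_i)^2)$. If $\min_i\nu_i\ge64(1+\gamma)^2$, then
\[
D(\mathbf X\|\mathbf G)\le C(1+\gamma)^2S.
\]
\end{thm}

The proof is in Appendix~\ref{app:joint}. Inequality \eqref{eq:CR} is the condition of Cs\"org\H{o} and R\'ev\'esz~\cite{cr}. It holds for the Cauchy pdf with a finite $\gamma$. It holds with $\gamma=1$ for every log-concave pdf, since log-concavity of $F$ and $1-F$ gives $Ff'\le f^2$ and $-(1-F)f'\le f^2$. Three consequences follow.
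\begin{itemize}
\item \emph{Fixed quantiles.} For fixed $p_1<\cdots<p_L$ and $k_i=np_i+O(1)$, part (a) and data processing give $\max_iD^{(i)}\le D(\mathbf X\|\mathbf G)=O(\max_iD^{(i)}+1/n)$. With marginals $G_{n,p_i}$, the joint entropic CLT therefore holds exactly when the conditions of Theorem~\ref{thm:main} hold at each $p_i$.
\item \emph{Intermediate ranks.} For $L=1$, part (b) gives the bound $C(1+\gamma)^2/\min(k,n+1-k)$. The ratio $k/n$ may tend to $0$ or $1$.
\item \emph{Many quantiles.} For $k_i=\lfloor iN/(L+1)\rfloor$, we have $S=\Theta(L^2/n)$ and $\sum_i1/\nu_i=O(L\log(2L)/n)$. Once $L$ exceeds an absolute constant, $D(\mathbf X\|\mathbf G)\ge cL^2/n$ for every parent. For a fixed parent and Gaussians as in (b), $D(\mathbf X\|\mathbf G)\to0$ if and only if $L=o(\sqrt n)$.
\end{itemize}

\section{Ancillary Results}\label{sec:anc}
This section collects the five lemmas used above. They are proved in Appendices~\ref{app:finite}--\ref{app:local}. In Lemmas~\ref{lem:beta}--\ref{lem:J}, the inequalities hold for all large $n$, and the constants may depend on $F$, $p$, $\lambda$ and $\sup_n|\delta_n|$.

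\subsection{Finiteness of the Relative Entropy}
Conditions 1) and 3) together say exactly that the relative entropy is not always infinite. The link between 3) and moments of order statistics is known; see~\cite{bickel} and~\cite[Lemma~4]{cdr}.

\begin{lem}\label{lem:finite}
(a) For any $n$, $k$ and Gaussian $G$, $D(X_{(k)}\|G)$ is finite if and only if $\E[X_{(k)}^2]$ and $\E|\log f(X_{(k)})|$ are finite. In that case 1) and 3) hold.

(b) If 1) and 3) hold, then there is $j\ge1$ such that
\begin{equation}\label{eq:global}
\int w(F)^j\big(1+x^2f+f|\log f|\big)\dd x<\infty,
\end{equation}
and $D(X_{(k)}\|G)<\infty$ for every Gaussian $G$ whenever $\nu\ge j+1$.
\end{lem}

\subsection{An Identity for the Relative Entropy}
The proof in~\cite{cdr} bounds the quadratic term and the term $\E[\log f(X_{(k)})]$ separately. We instead combine them by an integration by parts. The model is Talagrand's one-dimensional computation for the Gaussian transportation inequality~\cite{talagrand}. We replace Gaussian integration by parts with the known Stein identity for the beta law (see, e.g.,~\cite{dobler}),
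\begin{equation}\label{eq:stein}
\int_u^1(t-m)\beta(t)\dd t=\frac{w(u)\beta(u)}N,
\end{equation}
which is checked by differentiation.

\begin{lem}\label{lem:identity}
Let $\xi\in\mathbb R$ and $s,\lambda>0$ be arbitrary, and let $G\sim\mathcal N(\xi,s^2/\lambda^2)$. Put
\[
\rho=\frac{\lambda\,w(F)}{Ns^2},\qquad \theta=\lambda(X_{(k)}-\xi)-(U_{(k)}-m).
\]
If $D(X_{(k)}\|G)<\infty$, then
\[
D(X_{(k)}\|G)=A+B+K,\qquad A=\int d(f,\rho)\,\beta(F)\dd x,\qquad B=\frac{\E[\theta^2]}{2s^2}.
\]
Here $K$ depends only on $(n,k,s)$, and, with an absolute implied constant,
\begin{equation}\label{eq:K}
K=-\frac{(1-2m)^2}{6Nw(m)}-\frac12\,d\Big(1,\frac v{s^2}\Big)+O(\nu^{-2}).
\end{equation}
\end{lem}

\subsection{Estimates for Uniform Order Statistics}
Let $s_n=\sqrt{pq/n}$ and $Z_n=(U_{(k_n)}-p)/s_n$. Estimates of the following kind are classical~\cite{reiss76,reissbook}; we prove them in the form we need.

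\begin{lem}\label{lem:beta}
(a) For each fixed $j\ge0$,
\[
\beta_n(u)\le C_j\sqrt n\,\eu^{-n(u-p)^2}w(u)^j,\qquad 0\le u\le 1.
\]
Also, $\beta_n(u)\ge c\sqrt n$ for $|u-p|\le1/\sqrt n$, and every moment of $Z_n$ converges to that of $\mathcal N(0,1)$.

(b) For $p\le u<1$, $\int_u^1(t-p)\beta_n(t)\dd t\le C\beta_n(u)/n$. For $0<u\le p$, $\int_0^u(p-t)\beta_n(t)\dd t\le C\beta_n(u)/n$.

(c) $\displaystyle \Prob(U_{(k_n)}>p)=\frac12+\frac{\delta_n-(1+p)/3}{\sqrt{2\pi npq}}+o(n^{-1/2})$.
\end{lem}

\subsection{Bounds on $A_n$, $B_n$ and $J_n$}
The last two lemmas reduce the terms of \eqref{eq:dec} to $J_n$, and $J_n$ to $\Delta$.

\begin{lem}\label{lem:AB}
(a) Under 1) and 3), $J_n\le2A_n+C/\sqrt n$.

(b) Under 1)--3), $J_n\le2A_n+C/n$, $A_n\le2J_n+C/n$ and $B_n\le C(J_n+1/n)$.
\end{lem}

\begin{lem}\label{lem:J}
(a) Let $h_n=1/(2\lambda\sqrt n)$. If $J_n\to0$, then $\Delta(h)\le CJ_n$ for $h_{n+1}\le h\le h_n$. In particular, 2) holds.

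(b) Under 1)--3), there is $\eta>0$ such that $\Delta\le1$ on $(0,\eta]$ and
\[
J_n\le C\int_0^\infty t^2\eu^{-ct^2}\Delta\big(\min(t/\sqrt n,\eta)\big)\dd t+C\eu^{-cn}.
\]
In particular, $J_n\to0$.
\end{lem}

\section{Discussion and Conclusion}\label{sec:disc}
The conditions of Theorem~\ref{thm:main} play separate roles. Conditions 1) and 3) do not involve $p$ and decide whether the relative entropy is ever finite. The behavior of $f$ near $\xi$ then decides convergence and its speed.

Condition 1) explains the example $f_2(x)=1/(x\log^2x)$ on $(0,1/\eu)$, which~\cite{cdr} used to suggest that its $L^m$ assumption might be unnecessary. Here $\log f_2(F^{-1}(u))=1/u+2\log u$. Thus 1) holds with $j=1$, and Theorem~\ref{thm:const} applies with $b=q(2p-1)/p$. The assumption cannot simply be deleted, however. The pdf $\frac12f_2(|x|)$ has bounded support and is smooth at every quantile except the median. Its singularity lies where $w(F)=1/4$, so 1) fails, and every order statistic has infinite relative entropy with respect to every Gaussian.

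Condition 2) separates relative entropy from total variation. Take a compactly supported pdf that is bounded away from $\xi$ and equals $\lambda=1$ near $\xi$, except that for each large $i$ it equals $\eu^i$ on an interval of length $2^{-i}\eu^{-i}/i$ starting at $\xi+2^{-i}$. The $i$-th spike has mass $2^{-i}/i$, so $\xi$ is a Lebesgue point of $f$. The pdf of the standardized order statistic then converges to the Gaussian pdf locally in $L^1$, and hence in $L^1$. The same spike contributes $2^{-i}$ to $\int f\log f$, so 1) holds and 2) fails. Thus $D_n$ is eventually finite but does not vanish, and a null set of levels must be excluded in Corollary~\ref{cor:rates}(b).

Every exponent in Corollary~\ref{cor:rates}(a) occurs. If 1) and 3) hold and $f(x)=\lambda+|x-\xi|^\alpha$ near $\xi$, with $0<\alpha<1$, then $\Delta(h)$ is of order $h^{2\alpha}$. Lemma~\ref{lem:J} and \eqref{eq:order} give $D_n=\Theta(n^{-\alpha})$. The rate $1/\sqrt n$ is therefore the rate of a square-root cusp.

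The bound \eqref{eq:lower} degenerates when $\delta_n$ approaches $(1+p)/3$. This happens for the median of an odd sample, where $p=\delta_n=1/2$. If also $f'(\xi)=0$, Theorem~\ref{thm:const} gives $D_n=o(1/n)$ along odd $n$. We have not determined the next term in that case.

\appendices

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}
(a) For $G\sim\mathcal N(\mu,\sigma^2)$, $D(X_{(k)}\|G)$ is the expectation of
\begin{equation}\label{eq:llr}
\log f(X_{(k)})+\log\beta(U_{(k)})+\tfrac12\log(2\pi\sigma^2)+\frac{(X_{(k)}-\mu)^2}{2\sigma^2}.
\end{equation}
The second term is always integrable, which proves the ``if'' part. Conversely, let $D(X_{(k)}\|G)<\infty$. Then \eqref{eq:llr} is integrable, because the negative part of a log-likelihood ratio always is. The Donsker--Varadhan inequality gives
\[
\frac{\E[(X_{(k)}-\mu)^2]}{4\sigma^2}\le D(X_{(k)}\|G)+\log\E\big[\eu^{(G-\mu)^2/(4\sigma^2)}\big]<\infty.
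\]
So the last term of \eqref{eq:llr} is integrable, and hence so is the first. Since $\beta\ge w^n$, condition 1) holds with $j=n$. For $x>0$, both $\Prob(X>x)^n$ and $\Prob(X<-x)^n$ are at most $\Prob(|X_{(k)}|>x)\le\E[X_{(k)}^2]/x^2$. Hence 3) holds for $0<r<2/n$.

(b) Markov's inequality gives $w(F(x))\le\E[|X|^r]\,|x|^{-r}$. Choose $j\ge\max(1,2/r)$ for which 1) holds. Then $w(F)^j\le C/(1+x^2)$. Together with $f|\log f|\le f\log^+\!f+1/\eu$, this proves \eqref{eq:global}. If $\nu\ge j+1$, then $\beta/w^j$ is bounded, and part (a) applies.

\section{Proof of Lemma~\ref{lem:identity}}
Write $U=U_{(k)}$. All expectations below are finite by Lemma~\ref{lem:finite}(a). We have $X_{(k)}-\xi=\int(1_{\{X_{(k)}>x\}}-1_{\{\xi>x\}})\dd x$, so Fubini's theorem and \eqref{eq:stein} give
\[
\E[(X_{(k)}-\xi)(U-m)]=\frac1N\int w(F)\beta(F)\dd x.
\]
Expanding $\theta^2$, we obtain
\[
B=\frac{\lambda^2\E[(X_{(k)}-\xi)^2]}{2s^2}-\int\rho\,\beta(F)\dd x+\frac v{2s^2}.
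\]
By the definition of $d$,
\[
A=\E[\log f(X_{(k)})]-\log\lambda-\E[\log w(U)]+\log(Ns^2)-1+\int\rho\,\beta(F)\dd x.
\]
Subtract $A+B$ from the expectation of \eqref{eq:llr}, with $\mu=\xi$ and $\sigma=s/\lambda$. What remains is
\begin{equation}\label{eq:Kexact}
K=\E[\log(w(U)\beta(U))]+\frac12\log\frac{2\pi}{N^2s^2}+1-\frac v{2s^2},
\end{equation}
which does not depend on the parent.

Let $\chi(x)=x\psi(x)-\log\Gamma(x)$. Stirling's series for $\log\Gamma$ and $\psi$ give, for $x\ge1$,
\begin{equation}\label{eq:chi}
\chi(x)=x+\frac12\log\frac x{2\pi\eu}-\frac1{6x}+O(x^{-3}).
\end{equation}
Since $\E[\log U]=\psi(k)-\psi(N)$ and $\E[\log(1-U)]=\psi(N-k)-\psi(N)$, the expectation in \eqref{eq:Kexact} equals
\[
\chi(k)+\chi(N-k)-\chi(N)=\frac12\log\frac{Nw(m)}{2\pi\eu}-\frac1{6Nw(m)}+\frac1{6N}+O(\nu^{-3}).
\]
Using $w(m)/N=v(1+1/N)$, we get
\[
K=-\frac12d\Big(1,\frac v{s^2}\Big)+\frac1{2N}-\frac1{6Nw(m)}+\frac1{6N}+O(\nu^{-2}).
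\]
This is \eqref{eq:K}, because $1-4w(m)=(1-2m)^2$.

\section{Proof of Lemma~\ref{lem:beta}}
Let $\kappa(u)=p\log(p/u)+q\log(q/(1-u))$. Then
\begin{equation}\label{eq:betaform}
\beta_n(u)=\beta_n(p)\Big(\frac up\Big)^{\delta_n-1}\Big(\frac{1-u}q\Big)^{-\delta_n}\eu^{-n\kappa(u)},
\end{equation}
and $s_n\beta_n(p)\to1/\sqrt{2\pi}$ by Stirling's formula.

(a) Pinsker's inequality gives $\eu^{-n\kappa(u)/2}\le\eu^{-n(u-p)^2}$. For fixed $M$ and $n\ge2M$, we also have $\eu^{-n\kappa(u)/2}\le(u/p)^{Mp}((1-u)/q)^{Mq}$. Multiplying these bounds and taking $M$ large proves the first claim. In particular, the pdf $g_n$ of $Z_n$ satisfies $g_n(z)\le C\eu^{-pqz^2}$. A Taylor expansion of the logarithm of \eqref{eq:betaform} gives, uniformly for $|z|\le\log n$,
\begin{equation}\label{eq:edge}
g_n(z)=g_n(0)\,\eu^{-z^2/2}\left[1+\frac{(\delta_n-q)z+(q-p)z^3/3}{\sqrt{npq}}+O\Big(\frac{1+z^6}n\Big)\right].
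\end{equation}
The lower bound on $\beta_n$ follows, and the moments converge by dominated convergence.

(b) Let $u\ge p$. As $\beta_n$ is log-concave, $\beta_n(u+t)/\beta_n(u)\le\beta_n(p+t)/\beta_n(p)$ for $t\ge0$. Integrating in $t$ gives $\Prob(U_{(k_n)}>u)\le\beta_n(u)/\beta_n(p)\le C\beta_n(u)$. By \eqref{eq:stein},
\[
\int_u^1(t-p)\beta_n(t)\dd t=\frac{w(u)\beta_n(u)}N+(m-p)\Prob(U_{(k_n)}>u).
\]
Since $m-p=(\delta_n-p)/N$, the claim follows. The case $u\le p$ is symmetric.

(c) We have $\Prob(Z_n>0)-\frac12=\frac12\int_0^\infty(g_n(z)-g_n(-z))\dd z$. The range $z>\log n$ contributes $O(1/n)$. On the rest, use \eqref{eq:edge}, $\int_0^\infty z\eu^{-z^2/2}\dd z=1$ and $\int_0^\infty z^3\eu^{-z^2/2}\dd z=2$. The claim follows from $\delta_n-q+\frac23(q-p)=\delta_n-\frac{1+p}3$.

\section{Proofs of Lemmas~\ref{lem:AB} and~\ref{lem:J}}\label{app:local}
\subsection{Localization}
Assume 1)--3). By \eqref{eq:jensen}, $d(|F(\xi\pm h)-p|/h,\lambda)\le2\Delta(h)\to0$, so $F'(\xi)=\lambda$. For every sufficiently small $\eta>0$ we thus have $\Delta\le1$ on $(0,\eta]$ and, since $F$ is monotone,
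\begin{equation}\label{eq:slope}
|F(x)-p|\ge\tfrac\lambda2\min(|x-\xi|,\eta),\qquad x\in\mathbb R.
\end{equation}
Define
\[
R(x)=F(x)-p-\lambda(x-\xi)=\int_\xi^x(f-\lambda)\dd y,
\]
so that
\begin{equation}\label{eq:BR}
B_n=\frac n{2pq}\,\E\Big[\Big(\frac{\delta_n-p}N-R(X_{(k_n)})\Big)^2\Big].
\end{equation}
All integrals against $\beta_n(F)$ may be restricted to $\{0<F<1\}$. On that set, \eqref{eq:tri} and $\rho_n\ge cw(F)$ show that each of $d(f,\lambda)$, $d(f,\rho_n)$ and $R^2f$ is at most $C(1+x^2f+f|\log f|)/w(F)$. Lemma~\ref{lem:beta}(a) with exponent $j+1$, together with \eqref{eq:global} and \eqref{eq:slope}, now gives
\begin{equation}\label{eq:tail}
\int_{|x-\xi|>\eta}\big(d(f,\lambda)+d(f,\rho_n)+R^2f\big)\beta_n(F)\dd x\le C\eu^{-cn}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:AB}}
At first assume only 1) and 3). We have $|\rho_n-\lambda|\le C(|F-p|+1/n)$ and $\min(\rho_n,\lambda)\ge cw(F)$. Applying \eqref{eq:tri} in both directions gives $J_n\le2A_n+C\varepsilon_n$ and $A_n\le2J_n+C\varepsilon_n$, where
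\[
\varepsilon_n=\int\big((F-p)^2+n^{-2}\big)\frac{\beta_n(F)}{w(F)}\dd x
\le\frac C{\sqrt n}\int\eu^{-n(F-p)^2/2}\,w(F)^j\dd x.
\]
The inequality uses Lemma~\ref{lem:beta}(a) and $t^2\eu^{-nt^2/2}\le1/n$. The last integral is bounded by \eqref{eq:global}, which proves (a). If 2) also holds, that integral is $O(1/\sqrt n)$ by \eqref{eq:slope} and \eqref{eq:global}. This proves the first two claims of (b).

It remains to bound $B_n$. For $\xi<x\le\xi+\eta$, the Cauchy--Schwarz inequality, \eqref{eq:hell} and \eqref{eq:slope} give
\begin{align*}
R(x)^2&\le\int_\xi^x(\sqrt f+\sqrt\lambda)^2\dd y\int_\xi^x(\sqrt f-\sqrt\lambda)^2\dd y\\
&\le2\big(F(x)-p+\lambda(x-\xi)\big)\int_\xi^xd(f,\lambda)\dd y
\le6(F(x)-p)\int_\xi^xd(f,\lambda)\dd y.
\end{align*}
By Tonelli's theorem and Lemma~\ref{lem:beta}(b),
\[
\int_\xi^{\xi+\eta}R^2f\beta_n(F)\dd x
\le6\int_\xi^{\xi+\eta}d(f(y),\lambda)\int_{F(y)}^1(t-p)\beta_n(t)\dd t\dd y\le\frac{CJ_n}n.
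\]
The interval $[\xi-\eta,\xi]$ is treated in the same way. With \eqref{eq:tail}, we get $\E[R(X_{(k_n)})^2]\le CJ_n/n+C\eu^{-cn}$. The claim follows from \eqref{eq:BR}.

\subsection{Proof of Lemma~\ref{lem:J}}
(a) Let $x_n^\pm=F^{-1}(p\pm1/\sqrt n)$. On $[x_n^-,x_n^+]$ we have $\beta_n(F)\ge c\sqrt n$. Hence, by \eqref{eq:jensen} and homogeneity,
\[
d\big(1,\lambda\sqrt n\,|x_n^\pm-\xi|\big)\le\sqrt n\int_{x_n^-}^{x_n^+}d(f,\lambda)\dd x\le CJ_n.
\]
Since $J_n\to0$, we get $\lambda\sqrt n\,|x_n^\pm-\xi|\to1$. So $[x_n^-,x_n^+]$ eventually contains $[\xi-h_n,\xi+h_n]$. For $h_{n+1}\le h\le h_n$, the second inequality then gives $\Delta(h)\le CJ_n/(2h_{n+1}\sqrt n)\le CJ_n$.

(b) By Lemma~\ref{lem:beta}(a), \eqref{eq:slope} and \eqref{eq:tail},
\[
J_n\le C\sqrt n\int_{|x-\xi|\le\eta}\eu^{-cn(x-\xi)^2}d(f,\lambda)\dd x+C\eu^{-cn}.
\]
Insert $\eu^{-cny^2}=\int_{|y|}^\infty2cnh\,\eu^{-cnh^2}\dd h$ and exchange the integrals. The first term is then at most
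\[
Cn^{3/2}\int_0^\infty h^2\eu^{-cnh^2}\Delta(\min(h,\eta))\dd h.
\]
The substitution $t=h\sqrt n$ gives the stated bound. Dominated convergence gives $J_n\to0$.

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}
Differentiability at $\xi$ implies 2), so \eqref{eq:dec} and \eqref{eq:slope}--\eqref{eq:tail} apply. Take $\eta$ so small that $f/\lambda$ and $w(F)/(pq)$ lie in $[1/2,2]$ on $I=[\xi-\eta,\xi+\eta]$. For $x\in I$, put $t=F(x)-p$. As $x\to\xi$,
\[
x-\xi=\frac t\lambda+o(t),\qquad \frac{f(x)}\lambda=1+\frac{bt}{pq}+o(t),\qquad \frac{w(F(x))}{pq}=1+\frac{(q-p)t-t^2}{pq}.
\]
Consequently, uniformly on $I$,
\[
\frac{\rho_n(x)}{f(x)}-1=\frac{(q-p-b)t}{pq}+t\,\epsilon_1(x)+O\Big(\frac1n\Big),\qquad
R(x)=\frac{bt^2}{2pq}+t^2\epsilon_2(x),
\]
where $\epsilon_1,\epsilon_2$ do not depend on $n$, are bounded, and tend to $0$ at $\xi$. Extend them by $0$ outside $I$.

At $x=X_{(k_n)}$ we have $t=s_nZ_n$. By \eqref{eq:slope} and Lemma~\ref{lem:beta}(a), $X_{(k_n)}\to\xi$ in probability and all moments of $Z_n$ converge. The Cauchy--Schwarz inequality then shows that, for every $l$, the expectations of $|Z_n|^l|\epsilon_i(X_{(k_n)})|$ and of $|Z_n|^l1_{\{X_{(k_n)}\notin I\}}$ tend to $0$.

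On $I$ we have $d(f,\rho_n)=f\,d(1,\rho_n/f)$. Moreover, $d(1,y)=\frac12(y-1)^2+O(|y-1|^3)$ on compact subsets of $(0,\infty)$. Using \eqref{eq:tail} outside $I$, and \eqref{eq:BR} for $B_n$, we obtain
\begin{align*}
2npq\,A_n&=(q-p-b)^2\,\E[Z_n^2]+o(1)=(q-p-b)^2+o(1),\\
2npq\,B_n&=\E\Big[\Big(\delta_n-p-\frac b2Z_n^2\Big)^2\Big]+o(1)=\Big(\delta_n-p-\frac b2\Big)^2+\frac{b^2}2+o(1).
\end{align*}
By \eqref{eq:Kn}, $2npq\,K_n=-(q-p)^2/3+o(1)$. Adding the three terms proves \eqref{eq:const}, because
\[
(q-p-b)^2+\frac{b^2}2-\frac{(q-p)^2}3=\frac{(2(q-p)-3b)^2}6.
\]

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}
All constants in this appendix are absolute. For the choice $s^2=w(m)/N$, we have $v/s^2=N/(N+1)$ and $\nu/2\le Nw(m)\le\nu$. Hence, by \eqref{eq:K},
\begin{equation}\label{eq:Knu}
|K|\le C/\nu,\qquad N^2s^2\le\nu.
\end{equation}

\subsection{Proof of Part (a)}
If some $D^{(i)}$ is infinite, then so is $D(\mathbf X\|\mathbf G)$ by data processing, and \eqref{eq:joint} is trivial. Assume that all are finite. Put $s_i^2=w(m_i)/N$, and define $\xi_i$ and $\lambda_i>0$ by $G_i\sim\mathcal N(\xi_i,s_i^2/\lambda_i^2)$. Let $\theta_i,A^{(i)},B^{(i)},K^{(i)}$ be the corresponding quantities from Lemma~\ref{lem:identity}.

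The vector $(\lambda_i(G_i-\xi_i))_i$ has covariances $m_i(1-m_l)/N$ for $i\le l$. It is thus a Brownian bridge sampled at $m_1,\ldots,m_L$ and divided by $\sqrt N$. Its pdf is
\[
\varphi(y)=\Big(\frac N{2\pi}\Big)^{L/2}\prod_{i=1}^{L+1}\Big(\frac N{a_i}\Big)^{1/2}\eu^{-Q(y,y)/2},\qquad
Q(y,z)=N^2\sum_{i=1}^{L+1}\frac{(y_i-y_{i-1})(z_i-z_{i-1})}{a_i},
\]
where the coordinates with index $0$ and $L+1$ are set to zero. Let $V_i=U_{(k_i)}-m_i$, and let $D_0$ be the relative entropy of $V=(V_i)_i$ with respect to $\varphi$.

\emph{The uniform parent.} This step is a standard type of calculation (cf.~\cite{ikeda,reissbook}). With $U_{(0)}=0$ and $U_{(N)}=1$, the spacings $T_i=U_{(k_i)}-U_{(k_{i-1})}$ are $\mathsf{Dirichlet}(a_1,\ldots,a_{L+1})$. Hence $\E[Q(V,V)]=LN/(N+1)$, and the differential entropy of $V$ is
\[
\sum_{i=1}^{L+1}\big[\log\Gamma(a_i)-(a_i-1)(\psi(a_i)-\psi(N))\big]-\log\Gamma(N).
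\]
Substituting these values gives
\[
D_0=\sum_{i=1}^{L+1}\omega(a_i)-\omega(N)-L\Big(\log N-\psi(N)+\frac1{2(N+1)}\Big),
\]
where $\omega(a)=\frac12\log(2\pi\eu a)-[\log\Gamma(a)-(a-1)\psi(a)+a]$. The bracket is the entropy of a $\mathsf{Gamma}(a,1)$ variable, whose variance is $a$, so $\omega(a)>0$. By \eqref{eq:chi} and $\psi(a)=\log a-1/(2a)+O(a^{-2})$, we have $a\,\omega(a)\to1/3$. Thus $c/a\le\omega(a)\le C/a$ for all integers $a\ge1$. Since $0<\log N-\psi(N)<1/N$,
\begin{equation}\label{eq:D0}
cS-CL/N\le D_0\le CS.
\end{equation}

\emph{A general parent.} The pdf of $\mathbf X$ at $(x_i)_i$ is the pdf of $(U_{(k_i)})_i$ at $(F(x_i))_i$ times $\prod_if(x_i)$. Also, $\lambda_i(X_{(k_i)}-\xi_i)=V_i+\theta_i$. Therefore
\[
D(\mathbf X\|\mathbf G)=D_0+\sum_{i=1}^L\E\Big[\log\frac{f(X_{(k_i)})}{\lambda_i}\Big]+\E[Q(V,\theta)]+\frac12\E[Q(\theta,\theta)].
\]
Summation by parts gives $Q(V,\theta)=N^2\sum_{i=1}^L\theta_i(T_i/a_i-T_{i+1}/a_{i+1})$. Each $\theta_i$ is almost surely a function of $U_{(k_i)}$. Given $U_{(k_i)}$, the uniform sample points on either side of it are uniform on that side, so
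\[
N^2\,\E\Big[\frac{T_i}{a_i}-\frac{T_{i+1}}{a_{i+1}}\,\Big|\,U_{(k_i)}\Big]
=N^2\Big(\frac{U_{(k_i)}}{k_i}-\frac{1-U_{(k_i)}}{N-k_i}\Big)=\frac{V_i}{s_i^2}.
\]
The cross term therefore splits into one-dimensional terms:
\begin{equation}\label{eq:jointid}
D(\mathbf X\|\mathbf G)=D_0+\sum_{i=1}^LH_i+\frac12\E[Q(\theta,\theta)],\qquad
H_i=\E\Big[\log\frac{f(X_{(k_i)})}{\lambda_i}+\frac{\theta_iV_i}{s_i^2}\Big].
\end{equation}
Applied to the single rank $k_i$, this identity reads $D^{(i)}=D_0^{(i)}+H_i+B^{(i)}$, where $0\le D_0^{(i)}\le C/\nu_i$ by \eqref{eq:D0}. Lemma~\ref{lem:identity} gives $D^{(i)}=A^{(i)}+B^{(i)}+K^{(i)}$. Comparing the two expressions and using \eqref{eq:Knu}, we find
\[
-C/\nu_i\le H_i\le D^{(i)},\qquad N^2\E[\theta_i^2]=2N^2s_i^2B^{(i)}\le2\nu_iD^{(i)}+C.
\]
Finally,
\[
0\le\E[Q(\theta,\theta)]\le4S\max_iN^2\E[\theta_i^2],\qquad
\frac LN\le\sum_{i=1}^L\frac1{\nu_i}\le2S,
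\]
where the last inequality uses $\nu_i\ge\min(a_i,a_{i+1})$. Inserting these bounds and \eqref{eq:D0} into \eqref{eq:jointid} proves \eqref{eq:joint}.

\subsection{Proof of Part (b)}
By part (a), it suffices to prove $D^{(i)}\le C(1+\gamma)^2/\nu_i$. Drop the index, so that $\xi=F^{-1}(m)$, $\lambda=f(\xi)$, $s^2=w(m)/N$ and $\rho=\lambda w(F)/w(m)$. Let $\ell(u)=\log(u/(1-u))$ and $W=|\ell(U_{(k)})-\ell(m)|$.

The variable $\ell(U_{(k)})-\ell(m)$ has the law of $\log(Y_k/k)-\log(Y'_{N-k}/(N-k))$, where $Y_k$ and $Y'_{N-k}$ are independent unit-scale gamma variables with the indicated shapes. For $a\ge1$ and $|t|\le\sqrt a/2$,
\[
\log\E[(Y_a/a)^t]=\int_0^t(\psi(a+u)-\log a)\dd u\le\frac{t^2+2|t|}a\le\frac54,
\]
because $|\psi(a+u)-\log a|\le2(|u|+1)/a$ for $|u|\le a/2$. Hence $\E[\eu^{\sqrt\nu W/2}]\le C$. By assumption $2(1+\gamma)\le\sqrt\nu/4$, so
\begin{equation}\label{eq:W}
\E\big[W^l\eu^{2(1+\gamma)W}\big]\le C\nu^{-l/2},\qquad l=2,4.
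\end{equation}

Since $\ell'=1/w$, condition \eqref{eq:CR} says that $|(\log f)'|\le\gamma(\ell\circ F)'$. We also have $|(\log w)'|\le\ell'$. At every point between $\xi$ and $X_{(k)}$, it follows that
\[
|\log(f/\lambda)|\le\gamma W,\qquad |\log(w(F)/w(m))|\le W.
\]
The second bound gives $|U_{(k)}-m|\le w(m)W\eu^W$. The first then gives
\[
|\theta|=\Big|\int_\xi^{X_{(k)}}\Big(\frac\lambda f-1\Big)f\dd x\Big|\le\gamma W\eu^{\gamma W}|U_{(k)}-m|\le\gamma\,w(m)W^2\eu^{(1+\gamma)W}.
\]
By \eqref{eq:W}, $\E[X_{(k)}^2]$ and $\E|\log f(X_{(k)})|$ are finite, so Lemmas~\ref{lem:finite}(a) and~\ref{lem:identity} apply. Using $d(1,\eu^y)\le y^2\eu^{|y|}/2$ and $Nw(m)\le\nu$, we get
\[
A\le\frac{(1+\gamma)^2}2\E\big[W^2\eu^{(1+\gamma)W}\big],\qquad
B\le\frac{\gamma^2\nu}2\E\big[W^4\eu^{2(1+\gamma)W}\big].
\]
By \eqref{eq:W} and \eqref{eq:Knu}, $A+B+K\le C(1+\gamma)^2/\nu$, as required.

\end{document}
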